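# Optimal partial whitening in Bayesian matrix normal graphical models for nearly separable Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian matrix normal graphical models estimate a brain network jointly with a temporal covariance that carries an inverse-Wishart prior. The existing guarantee for the maximum a posteriori (MAP) estimator is no better than that of the graphical lasso, which ignores time. We prove a faster rate for $n$ Gaussian data matrices with $v$ nodes and $T=O(nv)$ scans, whose covariance is within a bounded relative distance $\Delta$ of a separable one. The precision matrix is sparse, well conditioned and irrepresentable, and its prior is truncated to a fixed spectral range. Suppose the sample variances are consistent and the prior whitens away only a small share of the variance. Then the error is bounded by the earlier rate, evaluated at a partially whitened temporal covariance, plus a bias proportional to $\Delta$. The posterior has a single stationary point, which coordinate descent finds. For $\Delta\le1$, a matching lower bound holds for every temporal spectrum whose bias-variance balance falls in this range of priors. For one subject, bounded graph constants, a long-memory spectrum with exponent $\alpha<1/2$ and $\log v=o(T^\alpha)$, the rate improves from $T^{-\alpha}\log v$ to the minimax rate $(\log v/T)^{1/2}+\Delta^{1-2\alpha}(\log v/T)^{\alpha}$. We also show that the bias cannot be ignored: the prior condition of the earlier theorem does not by itself ensure consistency.

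**KEYWORDS**

functional connectivity, inverse-Wishart prior, long memory, matrix normal graphical models, minimax rate, precision matrix estimation

## 1 | INTRODUCTION

A functional brain network is often described by the partial correlations between $v$ regions, estimated from $T$ fMRI scans. Successive scans are correlated, sometimes over very long lags. In the resting-state data of Shu and Nan (2019), the largest autocorrelations decay roughly like $h^{-\alpha}$ in the lag $h$, with $\alpha=0.3$. How the scans should be weighted is therefore a basic question.

One line of work gives all scans equal weight and measures the cost of dependence (Chen *et al.*, 2013, 2016; Shu and Nan, 2019). For $\alpha<1/2$, the resulting entrywise rate is $T^{-\alpha}\log v$. The power of $T$ is not an artifact, since a single sample covariance already has standard deviation of order $T^{-\alpha}$. Inference under long memory has recently been developed by Zhai *et al.* (2026a, 2026b).

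A second line assumes a separable covariance and estimates its temporal factor (Allen and Tibshirani, 2010). The guarantees of Leng and Tang (2012), Tsiligkaridis *et al.* (2013) and Zhou (2014) assume that this factor is well conditioned, which excludes long memory. Franks *et al.* (2021) and He and Cheng (2026) remove conditioning assumptions for the maximum likelihood estimator. Their bounds do not use sparsity and are uninformative when $v>nT$. All of these guarantees require exact separability. Without it, whitening changes the matrix being estimated.

Kundu and Risk (2021) proposed the Bayesian matrix normal graphical model (BMNGM), whose inverse-Wishart prior shrinks the temporal factor toward the identity. Their Theorem 1 allows a nonseparable truth, but its rate is the one that Shu and Nan (2019) obtained with no temporal modeling. They conjectured that the fitted temporal weights improve the estimated partial correlations.

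We prove such an improvement and determine its size. The prior degrees of freedom act as a bandwidth: they cap the temporal eigenvalues that enter the stochastic error, at the price of a bias proportional to the departure from separability. Theorem 1 gives this bound, together with graph recovery and convergence of the algorithm. Theorem 2 shows that balancing the two terms is minimax optimal whenever the balanced prior meets the conditions of Theorem 1. These results need Gaussian data, a bounded departure from separability and $T=O(nv)$. For the wider sub-Gaussian model, Proposition 1 retains the earlier rate under an explicit condition on the prior, and shows that some such condition is needed.

## 2 | METHODOLOGY

### 2.1 | Working model and priors

Let $X_1,\dots,X_n$ be independent, identically distributed, mean-zero $T\times v$ matrices with columns $\mathbf x_{ik}$, where $v\ge3$. Put $\hat\sigma_k^2=(nT)^{-1}\sum_i|\mathbf x_{ik}|_2^2$, $D_\sigma=\mathrm{diag}(\hat\sigma_k)$ and $\tilde X_i=X_iD_\sigma^{-1}$. The BMNGM treats $\mathrm{vec}(\tilde X_i)$ as $N(0,\Theta^{-1}\otimes\mathcal K)$. We use the priors

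$$\pi(\Theta)\propto\exp\Big(-nT\lambda\sum_{k<l}|\theta_{kl}|\Big)1(\Theta\in\mathcal O),\qquad \mathcal K\sim\mathcal{IW}(b,bI_T),$$

where $\mathcal O=\{\Theta:\nu_1^{-1}I\preceq\Theta\preceq\nu_1I\}$ for a fixed constant $\nu_1$. The restriction to $\mathcal O$ is our addition. Similar spectral restrictions appear in Loh and Wainwright (2017) and Gan *et al.* (2019).

### 2.2 | The MAP estimator

Let $b'=b+nv+T+1$. For fixed $\Theta$, the posterior is maximized at $\mathcal K(\Theta)=(bI+\sum_i\tilde X_i\Theta\tilde X_i^\top)/b'$. The MAP estimator $\hat\Theta$ therefore minimizes over $\mathcal O$ the nonconvex function

$$F(\Theta)=-\log\det\Theta+\frac{b'}{nT}\log\det\Big(I_T+\frac1b\sum_i\tilde X_i\Theta\tilde X_i^\top\Big)+\lambda\sum_{k\ne l}|\theta_{kl}|.\tag{1}$$

A point is *stationary* if the directional derivative of $F$ toward every point of $\mathcal O$ is nonnegative. We estimate the partial correlations and the precision matrix by

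$$\hat\rho_{kl}=-\frac{\hat\theta_{kl}}{(\hat\theta_{kk}\hat\theta_{ll})^{1/2}},\qquad \hat\Omega=\hat t^{-1}D_\sigma^{-1}\hat\Theta D_\sigma^{-1},\qquad \hat t=\frac1v\sum_k\frac1{(\hat\Theta^{-1})_{kk}}.$$

The factor $\hat t$ fixes the scale, which the likelihood does not identify.

### 2.3 | Computational algorithm

Start at $\Theta=I$. In sweep $j\ge1$, set $\mathcal K=\mathcal K(\Theta)$. Then replace $\Theta$ by the graphical lasso solution with input $(nT)^{-1}\sum_i\tilde X_i^\top\mathcal K^{-1}\tilde X_i$ and off-diagonal penalty $\lambda_j=\max(\lambda,2^{-j}\lambda_0)$, with $\lambda_0$ defined in Section 3. This is the coordinate descent of Kundu and Risk (2021), with a decreasing penalty as in Wang *et al.* (2014). It does not use the restriction to $\mathcal O$.

## 3 | THEORETICAL PROPERTIES

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and maximum absolute column sum norms. Entrywise norms are written $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. Put $L=\log v$.

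Let $\Sigma_0=E(X_1^\top X_1)/T=\Omega_0^{-1}$, with correlation matrix $R_0$ and partial correlations $\rho_{0,kl}$. If all scans have the same covariance, that covariance is $\Sigma_0$. Let $S_0$ be the support of $\Omega_0$, including the diagonal, and let $d^*$ be the largest number of nonzero entries in a row. Put $\Gamma=R_0\otimes R_0$, $\kappa_R=\|R_0\|_1$ and $\kappa=\|(\Gamma_{S_0S_0})^{-1}\|_1$. Both constants are at least one. Define

$$R_{[k]}=\mathrm{Cov}(\mathbf x_{1k})/\sigma_{0,kk},\qquad K=\frac1v\sum_kR_{[k]}.$$

The average temporal covariance $K$ has eigenvalues $k_1\ge\dots\ge k_T\ge0$, which sum to $T$.

For $n=1$, the rate of Shu and Nan (2019) and of Kundu and Risk (2021) is

$$u_1=\max\{g_2L/T,\ (g_FL/T)^{1/2}\},\qquad g_2=\max_k\|R_{[k]}\|_2,\quad g_F=\max_k\|R_{[k]}\|_F^2/T .$$

Our assumptions are as follows, with $\gamma\ge1$ a fixed constant.

(**C1**): $\Omega_0$ has at most $s_v$ edges and eigenvalues in $[\nu_0^{-1},\nu_0]$, and $\nu_1\ge2\nu_0^2$.

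(**C2**): The data are Gaussian, $T\le\gamma nv$, and for some $\Delta\in[0,\gamma]$,
$$(1-\Delta)\,\Sigma_0\otimes K\preceq\mathrm{Cov}\{\mathrm{vec}(X_1)\}\preceq(1+\Delta)\,\Sigma_0\otimes K.\tag{2}$$

(**C3**): $\max_{e\in S_0^c}|\Gamma_{eS_0}(\Gamma_{S_0S_0})^{-1}|_1\le1-\beta$ for some $\beta\in(0,1]$.

The conditions on $\Omega_0$ in (C1) and (C3) are those of the earlier theorem. In (C2), $\Delta=0$ means separability, and for $\Delta\ge1$ the lower inequality is vacuous. No stationarity, sparsity or invertibility is assumed of $K$.

The effect of the prior is described by

$$\tau=\frac b{nv},\qquad\Pi_\tau=K(K+\tau I)^{-1},\qquad K_\tau=\tau\Pi_\tau,\qquad \epsilon_\tau=\frac{\mathrm{Tr}(K-K_\tau)}T=\frac1T\sum_i\frac{k_i^2}{k_i+\tau}.$$

The eigenvalues of $K_\tau$ are within a factor of two of $\min(k_i,\tau)$, and $\epsilon_\tau$ is the share of variance removed. Set

$$u(\tau)=\max\Big\{\frac{\|K_\tau\|_2L}{nT},\ \frac{\|K_\tau\|_F}T\sqrt{\frac Ln}\Big\},\qquad\delta_\tau=u(\tau)+\Delta\epsilon_\tau,$$

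and define $u(\infty)$ with $K$ in place of $K_\tau$. All proofs are in the Appendix.

**Theorem 1.** *Assume (C1)-(C3). There are constants $M$ and $C$, depending only on $\nu_0,\nu_1,\gamma$, with the following property. Put $\lambda_0=\beta/(Md^*\kappa_R^2\kappa^2)$ and suppose that*

$$Mu(\infty)\le\beta,\qquad M\epsilon_\tau\le\beta\lambda_0,\qquad M\delta_\tau/\beta\le\lambda\le\lambda_0.\tag{3}$$

*Let $r=C\kappa\lambda$ and $r'=r+CT^{-1}\|K\|_F\{L/(nv)\}^{1/2}$. With probability at least $1-C/v$:*

*(i) $\max_{k\ne l}|\hat\rho_{kl}-\rho_{0,kl}|\le r$, and*
$$|\hat\Omega-\Omega_0|_\infty\le r',\quad\|\hat\Omega-\Omega_0\|_2\le r'\min\{d^*,\sqrt{v+2s_v}\},\quad\frac{\|\hat\Omega-\Omega_0\|_F}{\sqrt v}\le r'\sqrt{1+2s_v/v}.$$

*(ii) $\hat\omega_{kl}=0$ on $S_0^c$, and $\mathrm{sign}(\hat\omega_{kl})=\mathrm{sign}(\omega_{0,kl})$ whenever $|\rho_{0,kl}|>r$.*

*(iii) $\hat\Theta$ is interior to $\mathcal O$ and is the only stationary point of (1) in $\mathcal O$. The algorithm of Section 2.3 converges to it.*

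Thus $\delta_\tau$ replaces $u_1$. When $T\le\gamma v$, in particular when $n=1$, we have $r'=O(r)$. Since $u(\tau)\le u_1$ and $\epsilon_\tau\le g_F/\tau$, the earlier rate is recovered for $n=1$ by any $b\ge vg_F/u_1$. Smaller values of $b$ can do much better. Whatever $K$ is,

$$u(\tau)\le\max\{\tau L/(nT),\ (\tau L/(nT))^{1/2}\}.$$

In a separable model, if (3) can be met with bounded $\tau$, the rate is therefore that of $nT$ independent scans.

For the lower bound, let $\mathcal P(K,\Delta)$ consist of the Gaussian laws with average temporal covariance $K$ that satisfy (2), and for which $\Sigma_0$ has unit diagonal and at most one correlated pair, with correlation in $[0,1/2]$. On this class $\nu_0=2$, $\beta=1$, $d^*\le2$, $\kappa_R\le3/2$ and $\kappa\le4$ are valid constants.

**Theorem 2.** *Let $K\succeq0$ have trace $T$, let $0\le\Delta\le1$, and let $L\le nT$. For any $\tau>0$ such that*

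$$n\Delta^2\|\Pi_\tau\|_F^2\le L,\tag{4}$$

*put $\psi=\max\{\Delta\epsilon_\tau,(L/(nT))^{1/2}\}$. Every estimator $\check\rho$, even one that knows $K$ and $\Delta$, satisfies*

$$\sup_{P\in\mathcal P(K,\Delta)}P\Big(\max_{k\ne l}|\check\rho_{kl}-\rho_{0,kl}|\ge\psi/4\Big)\ge\frac12-v^{-1/3}.$$

*If equality holds in (4), then $\delta_\tau\le2\Delta\epsilon_\tau$. If also $T\le\gamma nv$, $\nu_1\ge 8$, and $\epsilon_\tau$ and $u(\infty)$ are below a small constant, then the MAP estimator with $b=\tau nv$ and $\lambda=M\delta_\tau$ attains the minimax rate $\Delta\epsilon_\tau$ over $\mathcal P(K,\Delta)$.*

**Corollary 1.** *Assume (C1)-(C3) with $n=1$, $\Delta\le1$, and $d^*,\kappa_R,\kappa,1/\beta$ bounded. For fixed $\alpha\in(0,1/2)$ and $C_0$, suppose that $k_i\le C_0(T/i)^{1-\alpha}$ for all $i$, and that $L=o(T^\alpha)$. Take*

$$b=v(T/m)^{1-\alpha},\qquad m=\min(L/\Delta^2,\ c_0T),$$

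*with $c_0$ a small constant, and take $\lambda$ to be a large constant multiple of*

$$\psi_\alpha=\sqrt{L/T}+\Delta^{1-2\alpha}(L/T)^\alpha .$$

*Then for large $T$ the conclusions of Theorem 1 hold with $r,r'=O(\psi_\alpha)$. If also $k_i\ge C_0^{-1}(T/i)^{1-\alpha}$ for all $i$, then $\psi_\alpha$ is the minimax rate for the partial correlations over $\mathcal P(K,\Delta)$, whereas $u_1\ge LT^{-\alpha}/C_0$.*

The upper eigenvalue bound holds when $K$ is Toeplitz with spectral density $O(|\omega|^{\alpha-1})$, as for fractional Gaussian noise. The gain over $u_1$ is at least of order $L^{1-\alpha}$, and it is a power of $T$ when $\Delta$ decays polynomially.

The earlier theorem takes $n=1$ and $\mathrm{vec}(X_1)=H\mathbf e$, with independent standardized sub-Gaussian $e_j$ and a common covariance for the scans. Of a prior with scale $bI$ it asks only that $b\to\infty$ and $b>v$. The first part of the next result shows that, as printed, this is not enough. The second part is a routine repair.

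**Proposition 1.** *Let $n=1$.*

*(i) There are Gaussian models with $v=T\to\infty$, standard normal scans and $g_2=3/2$, for which the following holds. If $b=\tau v$ with $\tau$ a sufficiently large constant and $\lambda\to0$, then with probability tending to one every stationary point of (1) in $\mathcal O$ has a false edge.*

*(ii) In the sub-Gaussian model, assume (C1), (C3), $b\ge vT/u_1$ and $Mu_1/\beta\le\lambda\le\lambda_0$. With probability at least $1-C/v$, every stationary point in $\mathcal O$ satisfies Theorem 1(i)-(ii) with $r'=r$. Here $M$ and $C$ also depend on the sub-Gaussian constant.*

## 4 | DISCUSSION

The inverse-Wishart prior in the BMNGM determines how far the data are whitened. Under the conditions of Theorem 2, it is optimal to damp about $\log v/(n\Delta^2)$ temporal directions. A very strong prior leaves the variance of the graphical lasso in place. A prior with $b$ of order $v$ can turn lagged dependence into false edges.

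Several questions remain. Our choices of $b$ and $\lambda$ depend on $\Delta$ and the spectrum of $K$, much as the earlier penalty depends on $g_F$ and $g_2$, and we give no data-driven rule. We have not proved the faster rate for non-Gaussian innovations, for $T\gg nv$, or for priors that remove most of the variance. Without the spectral restriction, $\hat\Theta$ remains a local posterior mode and the limit of the algorithm, but we do not claim that it is the global mode.

## REFERENCES

Allen, G.I. and Tibshirani, R. (2010) Transposable regularized covariance models with an application to missing data imputation. *Annals of Applied Statistics*, 4, 764–790.

Candès, E.J., Romberg, J.K. and Tao, T. (2006) Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59, 1207–1223.

Chen, X., Xu, M. and Wu, W.B. (2013) Covariance and precision matrix estimation for high-dimensional time series. *Annals of Statistics*, 41, 2994–3021.

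Chen, X., Xu, M. and Wu, W.B. (2016) Regularized estimation of linear functionals of precision matrices for high-dimensional time series. *IEEE Transactions on Signal Processing*, 64, 6459–6470.

Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, III. *Annals of Statistics*, 19, 668–701.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021) Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gan, L., Narisetty, N.N. and Liang, F. (2019) Bayesian regularization for graphical models with unequal shrinkage. *Journal of the American Statistical Association*, 114, 1218–1231.

He, H. and Cheng, G. (2026) Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Kundu, S. and Risk, B.B. (2021) Scalable Bayesian matrix normal graphical models for brain functional networks. *Biometrics*, 77, 439–450.

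Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 1302–1338.

Leng, C. and Tang, C.Y. (2012) Sparse matrix graphical models. *Journal of the American Statistical Association*, 107, 1187–1200.

Loh, P.-L. and Wainwright, M.J. (2017) Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45, 2455–2482.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 167–241.

Ravikumar, P., Wainwright, M.J., Raskutti, G. and Yu, B. (2011) High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 935–980.

Rudelson, M. and Vershynin, R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82), 1–9.

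Shu, H. and Nan, B. (2019) Estimation of large covariance and precision matrices from temporally dependent observations. *Annals of Statistics*, 47, 1321–1350.

Tsiligkaridis, T., Hero, A.O. and Zhou, S. (2013) On convergence of Kronecker graphical lasso algorithms. *IEEE Transactions on Signal Processing*, 61, 1743–1755.

Wang, Z., Liu, H. and Zhang, T. (2014) Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Annals of Statistics*, 42, 2164–2201.

Zhai, P.S., Kolar, M. and Wu, W.B. (2026a) Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

Zhai, P.S., Zhong, P.-S. and Wu, W.B. (2026b) High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565.

Zhou, S. (2014) Gemini: graph estimation with matrix variate normal instances. *Annals of Statistics*, 42, 532–562.

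## APPENDIX: PROOFS

### A.1 | Preliminaries

Constants $c,C>0$ depend only on $\nu_0,\nu_1,\gamma$, and $M$ is chosen last. We use three standard facts about centered Gaussian vectors.

- If $\xi\sim N(0,V)$ and $x>0$, then (Laurent and Massart, 2000)
$$P\big(\big||\xi|_2^2-\mathrm{Tr}V\big|>2\|V\|_F\sqrt x+2\|V\|_2x\big)\le2e^{-x}.\tag{G1}$$
- For smooth $f$ and $p\ge2$ (Pisier, 1986),
$$\|f(\xi)-Ef(\xi)\|_{L^p}\le C\sqrt p\,\big\||V^{1/2}\nabla f(\xi)|_2\big\|_{L^p}.\tag{G2}$$
- Let $\xi,\eta,\eta'$ be independent, with $\eta'$ a copy of $\eta$, and let $f$ have derivatives of polynomial growth. Gaussian integration by parts gives
$$\tfrac d{ds}Ef(\xi+\sqrt s\,\eta')=\tfrac12E\,\nabla^2f(\xi+\sqrt s\,\eta')[\eta,\eta].\tag{G3}$$

The estimator is equivariant under rescaling of the nodes, so we take $\Sigma_0=R_0$, with eigenvalues in $[\nu_0^{-2},\nu_0^2]$. Undoing the scaling multiplies entrywise errors by at most $\nu_0$. Write $N=nv$, $\mathbf X=[X_1,\dots,X_n]$, $d=d^*$, and $\Pi,\epsilon,u,\delta$ for $\Pi_\tau,\epsilon_\tau,u(\tau),\delta_\tau$.

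Jensen's inequality gives $\epsilon\ge1/(1+\tau)$. Hence (3) forces $\tau$ to be large, and

$$1/\tau\le2\epsilon,\qquad T/b\le C\epsilon,\qquad 0\le b'/b-1\le C\epsilon,\qquad\|K_\tau\|_F^2/\tau\le\mathrm{Tr}(K\Pi)=T\epsilon.\tag{5}$$

By (G1) and (3), with probability $1-C/v$ we have $\max_k|\hat\sigma_k^2-1|\le Cu(\infty)\le\beta/8$. On this event the weights $w_{kl}=\hat\sigma_k\hat\sigma_l$ satisfy $|w_{kl}-1|\le\beta/8$. The substitution $\Omega=D_\sigma^{-1}\Theta D_\sigma^{-1}$ then maps $\mathcal O$ into $\mathcal O'=\{(2\nu_1)^{-1}I\preceq\Omega\preceq2\nu_1I\}$. In the new variable, the penalty is $\lambda\sum_{k\ne l}w_{kl}|\omega_{kl}|$, and the smooth part of $F$ has gradient $\Psi(\Omega)-\Omega^{-1}$, where

$$\Psi(\Omega)=\frac{b'}{bnT}\sum_iX_i^\top W_\Omega X_i,\qquad W_\Omega=\{I+\mathbf X(I_n\otimes\Omega)\mathbf X^\top/b\}^{-1}.$$

Lemmas 1-3 assume the conditions of Theorem 1.

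### A.2 | The fitted weights

Call a centered Gaussian $T\times N$ matrix $\mathbf X$ *admissible* if

$$\mathrm{Cov}(\mathrm{vec}\,\mathbf X)\preceq(1+\gamma)\nu_0^2\,I_N\otimes K,\qquad E\mathbf X\mathbf X^\top\succeq NK.$$

The data matrix is admissible. For an admissible matrix put $Z=K^{-1/2}\mathbf X$, using the pseudoinverse. Then $\mathbf X=K^{1/2}Z$ and $\mathrm{Cov}(\mathrm{vec}\,Z)\preceq CI$.

**Lemma 1.** *For admissible $\mathbf X$ there is a random variable $\zeta$ with $\|\zeta\|_{L^p}\le C$ for $p\le4L$, such that*

$$|K^{1/2}W_\Omega K^{1/2}z|_2\le\zeta|K_\tau z|_2\qquad\text{for all }z\in\mathbb R^T,\ \Omega\in\mathcal O'.$$

*With probability at least $1-Ce^{-cN}$, both $\zeta\le C$ and $\|Z\|_2\le C\sqrt N$.*

*Proof.* Let $V=Z(I_n\otimes\Omega)Z^\top/N$ and $U=I-\Pi+\Pi^{1/2}V\Pi^{1/2}$. Then $W_\Omega=(I-\Pi)^{1/2}U^{-1}(I-\Pi)^{1/2}$. Using $U^{-1}=I-U^{-1}(U-I)$, we get

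$$K^{1/2}W_\Omega K^{1/2}=\tau\Pi^{1/2}U^{-1}\Pi^{1/2}=\{I-\Pi^{1/2}U^{-1}\Pi^{1/2}(V-I)\}K_\tau .$$

We may therefore take $\zeta=\sup_{\Omega\in\mathcal O'}\{1+\|U^{-1}\|_2(1+\|V\|_2)\}$.

Apply (G1) over a $1/2$-net of the unit sphere of $\mathbb R^T$. Since $T\le\gamma N$, this gives $\|Z\|_2^2\le C(N+x)$ with probability $1-2e^{-x}$. Take $x=N$.

Let $\mathcal U$ be spanned by the eigenvectors of $K$ with $k_i\ge\tau$, so that $\dim\mathcal U\le\gamma N/\tau$. For a unit vector $y\in\mathcal U$ we have $E|Z^\top y|_2^2\ge N$. By (G1), $|Z^\top y|_2\ge\sqrt N/2$ with probability $1-2e^{-cN}$. A net of sufficiently small constant mesh has at most $C^{N/\tau}$ points, and $\tau$ is large. Hence, with probability $1-Ce^{-cN}$, $|Z^\top y|_2\ge\sqrt N|y|_2/4$ throughout $\mathcal U$.

Now $\Pi\succeq I/2$ on $\mathcal U$ and $I-\Pi\succeq I/2$ on $\mathcal U^\perp$. On the events above, for $y=y_1+y_2\in\mathcal U\oplus\mathcal U^\perp$,

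$$y^\top Uy\ge\tfrac12|y_2|_2^2+(2\nu_1)^{-1}\big(|y_1|_2/6-C|y_2|_2\big)_+^2\ge c|y|_2^2,$$

so $\zeta\le C$. In all cases $U\succeq I-\Pi$, which gives $\zeta\le CN(1+\|Z\|_2^2/N)$. By Cauchy–Schwarz, the exceptional event contributes at most $CNe^{-cN/(2p)}$ to $\|\zeta\|_{L^p}$. This is bounded because $p\le4\log N$. ∎

### A.3 | Bias and variance of the weighted covariance

**Lemma 2.** *There is a continuous deterministic function $\mu:[0.9,1.1]\to[1-C\epsilon,1]$ such that, for each fixed $t$ in its domain, with probability at least $1-v^{-2}$,*

$$\Big|\frac1{nT}\sum_iX_i^\top W_{t\Omega_0}X_i-\mu(t)R_0\Big|_\infty\le C\delta .$$

*Proof.* Let $Y=\mathbf X(I_n\otimes\Omega_0^{1/2})$ and $b_t=b/t$. Put $W=(I+YY^\top/b_t)^{-1}=W_{t\Omega_0}$ and $Q=(I+Y^\top Y/b_t)^{-1}$. Then $YQ=WY$ and $YQY^\top/b_t=I-W$. For a unit vector $a\in\mathbb R^v$, put $A=I_n\otimes a$ and

$$g(Y)=\mathrm{Tr}(A^\top Y^\top WYA)=b_t\mathrm{Tr}\{A^\top(I-Q)A\}.$$

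By polarization on the columns of $R_0^{1/2}$, it suffices to show that $|g(Y)-nT\mu(t)|\le CnT\delta$ for at most $v^2$ fixed vectors $a$.

*Fluctuation.* The gradient is $\nabla g=2WYAA^\top Q$, so $\|K^{1/2}\nabla g\|_F\le2\|K^{1/2}WYA\|_F$. By Lemma 1,

$$\|K^{1/2}WYA\|_F\le\zeta\,\|K_\tau Z(I_n\otimes\Omega_0^{1/2}a)\|_F .$$

The matrix on the right is Gaussian with covariance at most $CI_n\otimes K_\tau^2$. For $2\le p\le2L$, Cauchy–Schwarz and (G1) give

$$\big\|\,\|K^{1/2}WYA\|_F\big\|_{L^p}\le C\big(\sqrt n\|K_\tau\|_F+\sqrt p\|K_\tau\|_2\big).\tag{6}$$

Since $\mathrm{Cov}(\mathrm{vec}\,Y)\preceq(1+\Delta)I_N\otimes K$, we may apply (G2) with $p=2L$ and then Markov's inequality. This yields $|g-Eg|\le CnTu$ with probability $1-v^{-4}$.

*Mean.* Put $h(Y)=\|YA\|_F^2-g(Y)$. As $EY^\top Y=TI_N$, we have $Eg=nT-Eh$. Let $J,J'$ be independent centered Gaussian matrices, independent of $Y$, with covariance $(1+\Delta)I_N\otimes K-\mathrm{Cov}(\mathrm{vec}\,Y)$. By (2), this covariance lies between $0$ and $2\Delta I_N\otimes K$. Thus, for fixed matrices $B_1,B_2$,

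$$EJ^\top J=\Delta TI_N,\qquad E\|B_1JB_2\|_F^2\le2\Delta\|B_1K^{1/2}\|_F^2\|B_2\|_F^2.\tag{7}$$

Expanding $Q$ to second order gives

$$\tfrac12\nabla^2h(Y)[J,J]=\|JA\|_F^2-\|JQA\|_F^2+b_t^{-1}\|Q^{1/2}(Y^\top J+J^\top Y)QA\|_F^2 .$$

Take the expectation over $J$. The first two terms give $\Delta T\,\mathrm{Tr}\{A^\top(I-Q^2)A\}$, and $0\preceq I-Q^2\preceq2Y^\top Y/b_t$. By (7), the whole expectation is nonnegative and at most

$$\frac{2\Delta T}{b_t}\|YA\|_F^2+4\Delta n\,\mathrm{Tr}\{K(I-W)\}+\frac{4\Delta N}{b_t}\|K^{1/2}WYA\|_F^2.\tag{8}$$

Evaluate (8) at $Y^{(s)}=Y+\sqrt sJ'$, $0\le s\le1$, and take expectations.

- The first term has mean at most $C\Delta nT^2/b$.
- Operator convexity of the inverse gives $EW\succeq(I+CK/\tau)^{-1}$, so $E(I-W)\preceq C\Pi$. The second term has mean at most $C\Delta n\mathrm{Tr}(K\Pi)$.
- The matrix $Y^{(s)}(I_n\otimes R_0^{1/2})$ is admissible, so (6) applies with $p=2$. The third term has mean at most $C\Delta n\|K_\tau\|_F^2/\tau$.

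By (5) and (G3), $|Eh(Y^{(1)})-Eh(Y)|\le CnT\Delta\epsilon$.

The columns of $Y^{(1)}$ are independent $N(0,(1+\Delta)K)$ vectors, so its law is invariant under right rotations. Hence $Eh(Y^{(1)})=nE\{y^\top(I-W)y\}$, where $y$ is its first column and $W$ is computed from $Y^{(1)}$. Define $\mu(t)=1-E\{y^\top(I-W)y\}/T$. This is continuous in $t$ and does not depend on $a$.

Finally, let $W_-$ be computed without the column $y$. The Sherman–Morrison formula gives

$$0\le y^\top(I-W)y\le y^\top(I-W_-)y+|y|_2^4/b_t .$$

The matrix $W_-$ is independent of $y$ and satisfies $E(I-W_-)\preceq C\Pi$. The right side therefore has mean at most $CT\epsilon$. ∎

### A.4 | Dependence of the weights on the network

**Lemma 3.** *With probability at least $1-C/v$, the derivative of $\Psi$ satisfies, for all $\Omega\in\mathcal O'$ and all symmetric $E$,*

$$|\Psi'(\Omega)[E]|_\infty\le C(\epsilon+u)\|E\|_2,\tag{9}$$

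$$-\langle\Psi'(\Omega)[E],E\rangle\le C(\epsilon+du)\|E\|_F^2+Cu\|E\|_2|E_{S_0^c}|_1.\tag{10}$$

*Proof.* Put $q_2=\sqrt n\|K_\tau\|_F$ and $q_1=\sqrt L\|K_\tau\|_2$. Apply (G1) to $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, which together contain at most $(5v)^s$ points. With probability $1-C/v$, for all $s$ and all $s$-sparse $a$,

$$\|K_\tau Z(I_n\otimes a)\|_F\le C(q_2+\sqrt s\,q_1)|a|_2 .$$

Split a general $a$ into blocks of $s=\lceil q_2^2/q_1^2\rceil$ coordinates, in decreasing order of magnitude, as in Candès *et al.* (2006). The Euclidean norms of the blocks sum to at most $|a|_2+|a|_1/\sqrt s$. Hence $\|K_\tau Z(I_n\otimes a)\|_F\le C(q_2|a|_2+q_1|a|_1)$ for all $a$.

Let $G=\mathbf X^\top W_\Omega\mathbf X$ and $p_j=q_j/\sqrt{\tau nT}$. By Lemma 1,

$$\phi(a):=\frac{\|G(I_n\otimes a)\|_F}{\sqrt{bnT}}\le C(p_2|a|_2+p_1|a|_1).\tag{11}$$

By (5) and $\|K_\tau\|_2\le\tau$, we have $p_2^2\le\epsilon$, $p_1^2\le u$ and $p_1p_2\le u$.

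Let $\iota_k$ be the $k$th coordinate vector, $A_k=I_n\otimes\iota_k$ and $\mathbf E=I_n\otimes E$. Differentiation gives

$$\Psi'(\Omega)[E]_{kl}=-\frac{b'}b\,\frac{\mathrm{Tr}(A_k^\top G\mathbf EGA_l)}{bnT}.$$

Its absolute value is at most $C\|E\|_2\phi(\iota_k)\phi(\iota_l)$, which proves (9).

For (10), put $B_{kl}=\|A_k^\top G\mathbf EA_l\|_F/\sqrt{bnT}$. Since $\sum_kA_kA_k^\top=I_N$, the left side of (10) equals

$$\frac{b'}b\,\frac{\mathrm{Tr}(G\mathbf EG\mathbf E)}{bnT}\le C\sum_{k,l}B_{kl}B_{lk}.$$

Column $l$ of $B$ has Euclidean norm $\phi_l=\phi(E\iota_l)$. Every row has norm at most $\eta=C\|E\|_2(p_1+p_2)$. Call $l$ *light* if $\phi_l\le\eta$, and *heavy* otherwise. By Cauchy–Schwarz, pairs of light indices contribute at most $\sum_{\rm light}\phi_l^2$, and the remaining pairs contribute at most $2\eta\sum_{\rm heavy}\phi_l$. Thus

$$\sum_{k,l}B_{kl}B_{lk}\le2\sum_l\min(\phi_l^2,\eta\phi_l).$$

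By (11), $\phi_l\le x_l+y_l$, where $x_l=C(p_2+\sqrt d\,p_1)|E\iota_l|_2$ and $y_l=Cp_1|E_{S_0^c}\iota_l|_1$. Considering which of the two is larger gives $\min(\phi_l^2,\eta\phi_l)\le4x_l^2+2\eta y_l$. Summing over $l$ proves (10). ∎

### A.5 | A sparse stationary point

The next lemma adapts the primal-dual witness of Ravikumar *et al.* (2011). For $t_*\in[0.9,1.1]$ put $\Omega_*=t_*\Omega_0=\Sigma_*^{-1}$ and

$$\mathcal B_\lambda=\{\Omega_*+E:\ E=E^\top,\ E_{S_0^c}=0,\ |E|_\infty\le2\kappa\lambda\}.$$

For $\lambda\le\lambda_0$ we have $\|E\|_2\le2d\kappa\lambda\le2/M$. Hence $\mathcal B_\lambda$ corresponds to a subset of the interior of $\mathcal O$.

**Lemma 4.** *Assume (C1), (C3), $|w_{kl}-1|\le\beta/8$ and $0<\lambda\le\lambda_0$. Let $\Xi$ be a continuous map from $\mathcal B_\lambda$ to symmetric matrices, with $|\Xi-\Sigma_*|_\infty\le\beta\lambda/16$. Then there are $\tilde\Omega\in\mathcal B_\lambda$ and a subgradient $z$ of $\sum_{k\ne l}|\omega_{kl}|$ at $\tilde\Omega$ such that, with $\circ$ the entrywise product,*

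$$\Xi(\tilde\Omega)-\tilde\Omega^{-1}+\lambda\,w\circ z=0,\qquad w_{kl}(1-|z_{kl}|)\ge\beta/2\ \text{ on }S_0^c .$$

*Proof.* We have

$$(\Omega_*+E)^{-1}=\Sigma_*-\Sigma_*E\Sigma_*+\Sigma_*E(\Omega_*+E)^{-1}E\Sigma_* .$$

Each column of $E\Sigma_*$ has Euclidean norm at most $C\sqrt d\,\kappa_R\kappa\lambda$. The last term is therefore entrywise at most $Cd\kappa_R^2\kappa^2\lambda^2\le\beta\lambda/16$. Consequently,

$$\Xi(\Omega_*+E)-(\Omega_*+E)^{-1}=\Sigma_*E\Sigma_*+\xi(E),\qquad|\xi(E)|_\infty\le\beta\lambda/8 .$$

Let $z$ range over symmetric matrices with entries in $[-1,1]$, supported on the off-diagonal part of $S_0$. Consider the continuous map of $(E,z)$ given by

$$E_{S_0}\mapsto-t_*^2(\Gamma_{S_0S_0})^{-1}\{\xi(E)+\lambda w\circ z\}_{S_0},\qquad z_{kl}\mapsto\mathrm{clip}_{[-1,1]}\{z_{kl}+(\Omega_*+E)_{kl}\}.$$

The first component is entrywise at most $1.21\cdot\frac54\kappa\lambda\le2\kappa\lambda$, so Brouwer's theorem gives a fixed point. There, $z$ is a subgradient and the required equation holds on $S_0$. On $S_0^c$, (C3) gives

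$$|\{\Sigma_*E\Sigma_*+\xi(E)\}_{kl}|\le(1-\beta)(1+\beta/4)\lambda+\beta\lambda/8\le(w_{kl}-\beta/2)\lambda .$$

Defining $z$ on $S_0^c$ by the equation completes the proof. ∎

### A.6 | Proof of Theorem 1

By Lemma 2 and (5), the continuous function $t\mapsto t\mu(t)b'/b$ is within $C\epsilon$ of $t$. It therefore equals one at some deterministic $t_*\in[0.9,1.1]$. Lemma 2 at $t_*$ gives $|\Psi(\Omega_*)-\Sigma_*|_\infty\le C\delta$. We work on the intersection of this event with those of Section A.1 and Lemma 3. For $\lambda\le\lambda'\le\lambda_0$ and $\Omega\in\mathcal B_{\lambda'}$, (9) and (3) give, for large $M$,

$$|\Psi(\Omega)-\Sigma_*|_\infty\le C\delta+C(\epsilon+u)d\kappa\lambda'\le\beta\lambda'/32.\tag{12}$$

Lemma 4 with $\Xi=\Psi$ now provides a stationary point $\tilde\Omega\in\mathcal B_\lambda$.

*Uniqueness.* As in Loh and Wainwright (2017), we combine restricted curvature with strict dual feasibility. Take $\Omega\in\mathcal O'$ with $E=\Omega-\tilde\Omega\ne0$, and let $f(x)$ be the objective at $\tilde\Omega+xE$. Lemma 4 gives $f'(0+)\ge\beta\lambda|E_{S_0^c}|_1/2$. The penalty is convex, and $-\log\det$ has second derivative at least $c\|E\|_F^2$ along the segment. By (10), for $0<x\le1$,

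$$f'(x-)\ge x\{c-C(\epsilon+du)\}\|E\|_F^2+(\beta\lambda/2-Cu)|E_{S_0^c}|_1 .$$

This is positive for large $M$, because $\epsilon+du\le2/M^2$ and $\beta\lambda\ge Mu$. Hence $\hat\Theta=D_\sigma\tilde\Omega D_\sigma$ is the unique minimizer and the unique stationary point in $\mathcal O$, and it is interior.

*Parts (i) and (ii).* Partial correlations are unchanged by diagonal scaling. Thus $\tilde\Omega\in\mathcal B_\lambda$ gives their error bound and part (ii).

The diagonal stationarity equations give $(\hat\Theta^{-1})_{kk}=\Psi(\tilde\Omega)_{kk}/\hat\sigma_k^2$. By (12),

$$\hat t=t_*\{1+O(\lambda)\}\,\|\mathbf X\|_F^2/(NT).$$

By (G1) and $L\le N$, with probability $1-C/v$ the last ratio is within $CT^{-1}\|K\|_F\sqrt{L/N}$ of one. This quantity is at most $Cu(\infty)$, so it is small. It follows that $|\hat\Omega-\Omega_0|_\infty\le r'$. The error matrix is supported on $S_0$, which gives the other two bounds.

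For the remark after the theorem, note that $\|K\|_F\le T$, and that $\mathrm{Tr}K_\tau\ge T/2$ implies $u\ge\frac12\{L/(nT)\}^{1/2}$. Hence $r'=O(r)$ when $T\le\gamma v$.

*The algorithm.* In the variable $\Omega$, a sweep solves a strictly convex weighted graphical lasso whose input is $\Psi$ at the previous iterate. The starting point $D_\sigma^{-2}$ lies in $\mathcal O'$, so (9) and (3) give $|\Psi(D_\sigma^{-2})-\Sigma_*|_\infty\le\beta\lambda_0/32$. Since $\lambda_{j+1}\ge\lambda_j/2$, induction using (12) and Lemma 4 with constant $\Xi$ places the $j$th iterate in $\mathcal B_{\lambda_j}$.

Once $\lambda_j=\lambda$, each sweep minimizes the majorant of $F$ obtained by linearizing its concave second term. This majorant is strongly convex on $\mathcal B_\lambda$, so $F$ falls by at least a constant times the squared step length. The steps therefore tend to zero, and every limit point in the compact set $\mathcal B_\lambda$ is stationary. By uniqueness, the iterates converge to $\tilde\Omega$. ∎

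### A.7 | Proof of Theorem 2

We use a testing argument in the manner of Donoho and Liu (1991). Under $P_0$, all columns are independent $N(0,K)$ vectors. Under $P_j$, for $1\le j\le\lfloor v/2\rfloor$, the coefficients of columns $2j-1$ and $2j$ on the $i$th eigenvector of $K$ have correlation $a_i\in[0,1/2]$. All else is unchanged. The average temporal covariance is still $K$, and the only nonzero partial correlation is $\bar a=T^{-1}\sum_ik_ia_i$.

The relative departure from $\Sigma_0\otimes K$ is at most $\max_i|a_i-\bar a|/(1-\bar a)$. Both choices

$$a_i=\frac\Delta2\,\frac{k_i}{k_i+\tau}\qquad\text{and}\qquad a_i=\frac12\sqrt{\frac L{nT}}$$

therefore give laws in $\mathcal P(K,\Delta)$. Both satisfy $n\sum_ia_i^2\le L/4$, and one of them has $\bar a=\psi/2$. For that choice,

$$E_0(dP_j/dP_0)^2\le\prod_i(1-a_i^2)^{-n}\le\exp\Big(\frac43n\sum_ia_i^2\Big)\le v^{1/3}.$$

The likelihood ratios are independent under $P_0$. The uniform mixture of the $P_j$ thus has chi-square divergence at most $3v^{-2/3}$ from $P_0$, and total variation distance at most $v^{-1/3}$. An error below $\psi/4$ would identify which of the two generated the data. This proves the lower bound.

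If equality holds in (4), then $\sqrt{L/n}=\Delta\|\Pi\|_F$. Both terms of $u(\tau)$ are then at most $\Delta\tau\|\Pi\|_F^2/T\le\Delta\epsilon_\tau$. The last assertion follows from Theorem 1. ∎

If $K$ is circulant, all of these laws are stationary. The lower bound then also holds within the model in which the scans share one distribution.

### A.8 | Proof of Corollary 1

Let $\tau=(T/m)^{1-\alpha}$ with $1\le m\le T$. Split the sums at $i=m$ and use $2-2\alpha>1$. With constants now depending also on $\alpha$ and $C_0$,

$$\|\Pi\|_F^2\le Cm,\qquad\epsilon_\tau\le C(m/T)^\alpha.\tag{13}$$

For $m\ge L$, it follows that $\delta_\tau\le C(m/T)^\alpha(\sqrt{L/m}+\Delta)$. The stated choice of $m$ gives $\delta_\tau=O(\psi_\alpha)=o(1)$ and $\epsilon_\tau\le Cc_0^\alpha$. Also $u(\infty)\le CLT^{-\alpha}\to0$. Hence (3) holds for small $c_0$ and large $T$.

Under the lower eigenvalue bound, $\epsilon_\tau\ge c(m/T)^\alpha$. If $\Delta\ge\sqrt{L/T}$, take $m=cL/\Delta^2$ with $c$ small. Then (13) implies (4), and Theorem 2 gives the lower bound $c\Delta^{1-2\alpha}(L/T)^\alpha$. Otherwise $\psi_\alpha\le2\sqrt{L/T}$, which Theorem 2 also covers. Finally, $g_2\ge k_1$ gives the bound on $u_1$. ∎

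To verify the remark on spectral densities, write $k_1+\dots+k_i$ as the integral of the spectral density against the sum of the squared moduli of the Fourier transforms of $i$ orthonormal vectors. This sum is at most $T$ and has integral $2\pi i$. A density of order $|\omega|^{\alpha-1}$ therefore gives $ik_i\le CT(i/T)^\alpha$.

### A.9 | Proof of Proposition 1

(i) Let $v=T$ be even, and let $P$ be the permutation matrix that swaps scans $2j-1$ and $2j$ for each $j$. Give every column of $X=X_1$ the covariance $K=I+P/2$. Let the columns be independent, except that $\mathrm{Cov}(\mathbf x_1,\mathbf x_2)=P/4$. This is a valid covariance because $K\pm P/4\succ0$. Every scan is $N(0,I_v)$, so the true graph is empty.

With probability tending to one, $\|X\|_2^2\le Cv$ and $\max_k|\hat\sigma_k^2-1|=o(1)$. Then $\|W_\Omega-I\|_2\le C/\tau$ throughout $\mathcal O'$. Suppose a stationary point is diagonal. Stationarity in the diagonal coordinates forces $\omega_{kk}=1+O(1/\tau)+o(1)$, uniformly in $k$. The point is thus interior, and so $|\Psi(\Omega)_{12}|\le\lambda w_{12}\to0$.

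On the other hand, $W_\Omega=I-XX^\top/b+O(\tau^{-2})+o(1)$ in spectral norm. We have $\mathbf x_1^\top\mathbf x_2/T\to0$ in probability. Conditioning on the first two columns and applying Chebyshev's inequality to the others gives

$$\frac{\mathbf x_1^\top XX^\top\mathbf x_2}{vT}=\frac{\mathbf x_1^\top K\mathbf x_2}T+o_P(1)=\frac{\mathrm{Tr}(KP)}{4T}+o_P(1)=\frac18+o_P(1).$$

Hence $\Psi(\Omega)_{12}=-1/(8\tau)+O(\tau^{-2})+o_P(1)$. This is a contradiction for large fixed $\tau$.

(ii) Let $H_k$ be the block of rows of $H$ belonging to node $k$. Then $\|H_k^\top H_l\|_2\le g_2$ and $\|H_k^\top H_l\|_F^2\le Tg_F$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|\mathbf e^\top B\mathbf e-\mathrm{Tr}B|\le C(\|B\|_F\sqrt x+\|B\|_2x)$ with probability $1-2e^{-x}$. As in Shu and Nan (2019), it gives $|X^\top X/T-R_0|_\infty\le Cu_1$ with probability $1-C/v$.

On this event $|w_{kl}-1|\le\beta/8$, and $\|I-W_\Omega\|_2\le CvT/b\le Cu_1$ on $\mathcal O'$. Also $b'/b-1\le Cu_1$. Hence $|\Psi(\Omega)-R_0|_\infty\le\beta\lambda/16$ throughout $\mathcal O'$.

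A stationary point $\Omega$ minimizes, over the image of $\mathcal O$, the strictly convex weighted graphical lasso objective with input $\Psi(\Omega)$. Lemma 4, with $t_*=1$ and constant $\Xi$, places this minimizer in $\mathcal B_\lambda$. The bounds follow as in Section A.6, with $\hat t=1+O(\lambda)$. ∎
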